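# An Elementary Proof of the Diffusion Approximation for Constant Learning Rate Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider backpropagation with constant learning rate $\eta$, on examples drawn independently and uniformly from a finite training set. The network has one hidden layer and a $C^2$ activation function that is bounded and has bounded first derivative. Finnoff showed that on bounded time intervals the mean square distance from batch training is $O(\eta)$, and that the deviation divided by $\sqrt\eta$ converges weakly to the solution of a linear stochastic differential equation. We give a short, self-contained proof of both results. One integration by parts expresses the deviation, up to a small deterministic bound, as a continuous function of the training path and of the random walk that counts how often each example has been drawn. The only distributional limit theorem needed is the classical central limit theorem for independent, identically distributed vectors.

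## 1 INTRODUCTION

Backpropagation with one random example per update and a small constant learning rate follows the batch gradient flow, with approximately Gaussian fluctuations. Finnoff [F,93] made this precise in a mean square estimate (his Theorem 3.2) and a functional central limit theorem (his Theorem 4.1). He obtained both by checking the hypotheses of general theorems of Benveniste, Métivier and Priouret [Ben,Met,Pri,90]. Related results go back to Khasminskii [Kh,66] and Kushner and Huang [K,H,79].

The shortest earlier proof known to us is the standard one of stochastic approximation theory [K,Y,03], recently written out for stochastic gradient descent by Zantedeschi and Muthuraman [Z,M,26, Theorem 5.7]. One proves convergence to the flow, linearizes, bounds the remainders, and applies the martingale functional central limit theorem (see [E,K,86, §7.1]) to the accumulated gradient noise. That theorem carries the main difficulty, which is that the noise depends on the current weights. Keslin and Wu [K,W,26] obtain strong Gaussian approximations, but for strongly convex losses.

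With a finite training set this difficulty can be removed by calculus. The accumulated noise is an integral $\int G(\theta^\eta)\,dV^\eta$, where $G$ lists the gradients of the examples and $V^\eta$ is a random walk that does not involve the weights. The weights move with bounded speed, so we can integrate by parts. The integral is then bounded and continuous for the uniform norm, however the integrand depends on the walk. Boundedness gives the mean square estimate, and continuity gives the Gaussian limit.

No martingale limit theorem, conditional covariance, stopping time or tightness argument is needed. We use Donsker's theorem for the walk $V^\eta$, and we include its short proof so that no functional limit theorem is taken on trust. The method does rely on the finiteness of the training set, which is Finnoff's setting, and it does not replace the general theorems cited above.

The ingredients have precedents. Linearization followed by Gronwall's lemma and a continuous mapping is the scheme of Ethier and Kurtz [E,K,86, Chapter 11] for population processes. Walk [Wa,77] deduced a limit theorem for a decreasing gain algorithm from an invariance principle for its noise. Integrating by parts and smoothing the integrator is a device from the functional delta method, see Gill [G,89] and Gill and Johansen [G,J,90]. Perko [P,25] uses pathwise integrals to model sampling without replacement. Our contribution is to apply this device to the example counts, with the training path itself in the integrand.

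Section 3 contains the deterministic argument and the convergence to batch training. Section 4 proves the Gaussian limit, and Section 5 discusses what these results say about local minima.

## 2 NOTATION

The network has $q$ hidden units, $m$ outputs and weight vector $\theta=(\gamma,\beta)\in\mathbf R^d$. For an input $x$, put $\bar x=(x,1)$ and

$$f^i(\theta,x)=\phi\Big(\sum_{j=1}^q\gamma^i_j\,\phi(\beta_j\bar x^\top)+\gamma^i_{q+1}\Big),\qquad i=1,\dots,m.$$

We assume that $\phi$ is $C^2$ and that $\phi,\phi'$ are bounded, as is the case for $\tanh$. The training set is $(Y_k,X_k)_{k=1,\dots,T}$, and the error is $U(y,x,\theta)=\|y-f(\theta,x)\|^2$.

Let $G(\theta)$ be the $d\times T$ matrix whose $k$-th column is $-\frac{\partial U}{\partial\theta}(Y_k,X_k,\theta)$. We record the $n$-th example drawn by a unit vector $u_n$. Thus $u_1,u_2,\dots$ are independent and uniform on the standard basis of $\mathbf R^T$, with mean $p=(1/T,\dots,1/T)^\top$ and covariance matrix $\Gamma=T^{-1}I-pp^\top$. The mean and covariance matrix of the update direction $G(\theta)u_n$ are

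$$h(\theta)=G(\theta)p,\qquad R(\theta)=G(\theta)\,\Gamma\,G(\theta)^\top .$$

(The displayed formula for $R$ in [F,93] has a sign slip in the centering. We follow the accompanying text, which identifies $R$ as this covariance matrix.)

Vectors carry the Euclidean norm and matrices the operator norm. For a path $x$ we write $\|x\|_r=\sup_{t\le r}\|x(t)\|$.

Weak convergence is denoted by $\Rightarrow$. We use the following basic facts about it in separable metric spaces [B,99, §§2–3]:

- It can be tested on bounded Lipschitz functions, and it is preserved by continuous maps.
- A perturbation that tends to zero in probability does not change the limit.
- If $Z^\eta\Rightarrow Z$ and $\zeta^\eta$ tends in probability to a constant $c$, then $(\zeta^\eta,Z^\eta)\Rightarrow(c,Z)$.

## 3 APPROXIMATION BY THE BATCH ODE

Fix a starting value $\theta_0$. For $s\in[(n-1)\eta,n\eta)$ put $\underline s=(n-1)\eta$ and $u(s)=u_n$. The linearly interpolated training process and the batch process are given by

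$$\theta^\eta(t)=\theta_0+\int_0^tG(\theta^\eta(\underline s))\,u(s)\,ds,\qquad \bar\theta(t)=\theta_0+\int_0^th(\bar\theta(s))\,ds .$$

We compare the normalized deviation with the normalized counts:

$$\Theta^\eta(t)=\frac{\theta^\eta(t)-\bar\theta(t)}{\sqrt\eta},\qquad V^\eta(t)=\frac1{\sqrt\eta}\int_0^t(u(s)-p)\,ds .$$

The path $V^\eta$ interpolates linearly the values $V^\eta(n\eta)=\sqrt\eta\,S_n$, where $S_n=\xi_1+\dots+\xi_n$ and $\xi_n=u_n-p$.

**Lemma(3.1)** i) There is a constant $K$ with $\|G(\theta)\|\le K(1+\|\theta\|)$ for all $\theta$.

ii) $G$ is locally Lipschitz and $h$ is $C^1$.

Proof: The $k$-th column of $G$ is $2\sum_i(Y_k^i-f^i)\,\partial f^i/\partial\theta$, evaluated at $X_k$. Both $f^i$ and $\partial f^i/\partial\gamma$ are bounded, and $\partial f^i/\partial\beta_j$ is a bounded multiple of $\gamma^i_j\bar X_k$. There are finitely many examples, so i) holds. Since $\phi$ is $C^2$, $G$ is $C^1$, which gives ii). ●

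Nothing else about the network will be used. The proofs in [F,93] also rest on i) and ii), so our results hold whenever his hypotheses do.

Fix $r>0$. By i), $y(t)=1+\|\theta^\eta\|_t$ satisfies $y(t)\le y(0)+K\int_0^ty(s)\,ds$. The same holds for $\bar\theta$, which therefore exists for all times. By Gronwall's lemma, both paths remain up to time $r$ in the closed ball $D$ of radius $(1+\|\theta_0\|)e^{Kr}$ about the origin.

Let $M$ be a bound and $L$ a Lipschitz constant for $G$ on $D$. Define two spaces, both with the uniform distance:

- $\mathcal K$, the $M$-Lipschitz paths $x:[0,r]\to D$;
- $\mathcal C$, the continuous paths $v:[0,r]\to\mathbf R^T$ with $v(0)=0$.

Then $\bar\theta\in\mathcal K$, and $\theta^\eta\in\mathcal K$ for every $\eta$ and every sequence of examples.

For $x\in\mathcal K$ the path $G(x(\cdot))$ is $LM$-Lipschitz. We can therefore define, for every $v\in\mathcal C$,

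$$\int_0^tG(x)\,dv:=G(x(t))\,v(t)-\int_0^t\Big[\frac{d}{ds}G(x(s))\Big]v(s)\,ds. \tag{1}$$

This is the Riemann–Stieltjes integral, and it equals $\int_0^tG(x)\dot v\,ds$ when $v$ is Lipschitz. Next put

$$A_x(s)=\int_0^1\frac{\partial h}{\partial\theta}\big(\bar\theta(s)+\lambda(x(s)-\bar\theta(s))\big)\,d\lambda .$$

Then $h(x)-h(\bar\theta)=A_x(x-\bar\theta)$ and $\|A_x\|_r\le L$. The map $x\mapsto A_x$ is continuous for the uniform norm, because $\partial h/\partial\theta$ is uniformly continuous on $D$. For each continuous path $y$, the linear equation

$$z(t)=\int_0^tA_x(s)z(s)\,ds+y(t) \tag{2}$$

has a unique continuous solution, and Gronwall's lemma gives

$$\|z\|_r\le e^{Lr}\|y\|_r. \tag{3}$$

Let $\Psi(x,v)$ be the solution for $y=\int G(x)\,dv$. It is linear in $v$. The next lemma, which involves no probability, is the core of the proof.

**Lemma(3.2)** Let $C=M(1+Lr)e^{Lr}$.

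i) $\|\Psi(x,v)\|_r\le C\|v\|_r$ for all $(x,v)\in\mathcal K\times\mathcal C$.

ii) $\Psi$ is continuous on $\mathcal K\times\mathcal C$.

iii) $\|\Theta^\eta-\Psi(\theta^\eta,V^\eta)\|_r\le C\sqrt\eta$ for every $\eta>0$ and every sequence of examples.

Proof: i) The right side of (1) has norm at most $M(1+Lr)\|v\|_r$. Apply (3).

ii) Let $(x_n,v_n)\to(x,v)$, and let $w\in\mathcal C$ be $C^1$. The difference $\Psi(x_n,w)-\Psi(x,w)$ solves (2) with coefficient $A_{x_n}$ and

$$y(t)=\int_0^t\Big[(A_{x_n}-A_x)\Psi(x,w)+\big(G(x_n)-G(x)\big)\dot w\Big]ds .$$

This $y$ tends to zero uniformly, so $\Psi(x_n,w)\to\Psi(x,w)$ by (3). Linearity and i) now give

$$\limsup_n\|\Psi(x_n,v_n)-\Psi(x,v)\|_r\le2C\|v-w\|_r .$$

The right side can be made arbitrarily small, since $C^1$ paths are dense in $\mathcal C$.

iii) Since $u=p+\sqrt\eta\,\dot V^\eta$, we have

$$\theta^\eta(t)=\theta_0+\int_0^th(\theta^\eta)\,ds+\sqrt\eta\int_0^tG(\theta^\eta)\,dV^\eta+\rho(t),$$

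where $\rho(t)=\int_0^t[G(\theta^\eta(\underline s))-G(\theta^\eta(s))]u(s)\,ds$ satisfies $\|\rho\|_r\le rLM\eta$. Subtract the equation for $\bar\theta$ and divide by $\sqrt\eta$. It follows that $\Theta^\eta-\Psi(\theta^\eta,V^\eta)$ solves (2) with $x=\theta^\eta$ and $y=\rho/\sqrt\eta$. Apply (3). ●

From now on we only have to study the random walk. One moment estimate serves for both theorems.

**Lemma(3.3)** If $I\subset[0,\infty)$ is an interval of length $\tau\ge\eta$, then

$$\mathbf E\sup_{s,t\in I}\|V^\eta(t)-V^\eta(s)\|^4\le1440\,\tau^2 .$$

Proof: The $\xi_i$ are independent and centered, with $\|\xi_i\|\le1$. When $\mathbf E\|S_n\|^4$ is expanded, a term vanishes unless its four indices are equal in pairs, so $\mathbf E\|S_n\|^4\le3n^2$. Doob's maximal inequality gives

$$\mathbf E\max_{i\le n}\|S_i\|^4\le(4/3)^4\,\mathbf E\|S_n\|^4\le10n^2 .$$

The interval $I$ is covered by $n\le3\tau/\eta$ consecutive steps. Over these steps the oscillation of $V^\eta$ is bounded by a copy of $2\sqrt\eta\max_{i\le n}\|S_i\|$. Finally, $16\eta^2\cdot10n^2\le1440\,\tau^2$. ●

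The following contains Theorem 3.2 of [F,93].

**Theorem(3.4)** Under the assumptions of Section 2, let $r,\delta>0$ and $B_r=78C^2r$. Then for all $\eta>0$,

i) $\mathbf E\|\theta^\eta-\bar\theta\|_r^2\le B_r\eta$,

ii) $\mathbf P(\|\theta^\eta-\bar\theta\|_r>\delta)\le B_r\eta/\delta^2$.

Moreover, $\|\theta^\eta-\bar\theta\|_r\to0$ almost surely as $\eta\to0$.

Proof: Parts i) and iii) of Lemma(3.2) give

$$\|\theta^\eta-\bar\theta\|_r\le C\big(\sqrt\eta\,\|V^\eta\|_r+\eta\big). \tag{4}$$

If $\eta\le r$, then $\mathbf E\|V^\eta\|_r^2\le38r$ by Lemma(3.3). Hence $\mathbf E\|\theta^\eta-\bar\theta\|_r^2\le2C^2\eta(38r+\eta)\le B_r\eta$. If $\eta>r$, use $\|\theta^\eta-\bar\theta\|_r^2\le(2Mr)^2\le B_r\eta$. This proves i), and ii) follows by Chebyshev's inequality.

By the strong law of large numbers, $S_n/n\to0$ almost surely. Therefore $\sqrt\eta\,\|V^\eta\|_r\le\eta\max_{n\le r/\eta+1}\|S_n\|\to0$ almost surely, and (4) gives the last assertion. ●

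## 4 GAUSSIAN APPROXIMATION

Let $V$ be a Brownian motion in $\mathbf R^T$ with covariance matrix $\Gamma$. The next lemma is Donsker's theorem for our walk (see [B,99, §8]), with a classical proof by polygonal approximation. A reader who accepts Donsker's theorem can skip it.

**Lemma(4.1)** $V^\eta\Rightarrow V$ in $\mathcal C$ as $\eta\to0$.

Proof: Let $\pi_Jv$ be the polygon that interpolates $v$ at the times $t_j=jr/J$, $j=0,\dots,J$. The increments of $V^\eta$ between the grid times $\underline{t_j}$ are independent. Each is $\sqrt\eta$ times a sum of $r/(J\eta)+O(1)$ of the $\xi_i$. Also $\|V^\eta(t_j)-V^\eta(\underline{t_j})\|\le\sqrt\eta$. The central limit theorem for i.i.d. vectors therefore gives $\pi_JV^\eta\Rightarrow\pi_JV$ for each fixed $J$.

On $[t_{j-1},t_j]$, the distance between $v$ and $\pi_Jv$ is at most the oscillation of $v$ on that interval. Summing Lemma(3.3) over the $J$ intervals, we get

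$$\mathbf E\|V^\eta-\pi_JV^\eta\|_r^4\le1440\,r^2/J\qquad\text{for }\eta\le r/J .$$

Thus, for every bounded 1-Lipschitz function $F$ on $\mathcal C$,

$$\limsup_{\eta\to0}|\mathbf EF(V^\eta)-\mathbf EF(V)|\le(1440\,r^2/J)^{1/4}+|\mathbf EF(\pi_JV)-\mathbf EF(V)| .$$

Both terms vanish as $J\to\infty$, the second because $V$ has continuous paths. ●

We come to the main result, Theorem 4.1 of [F,93]. Let $R^{1/2}$ be any measurable $d\times d$ matrix function with $R^{1/2}(R^{1/2})^\top=R$. Give $C([0,\infty),\mathbf R^d)$ the topology of uniform convergence on bounded intervals.

**Theorem(4.2)** Under the assumptions of Section 2, $\Theta^\eta\Rightarrow\tilde\theta$ in $C([0,\infty),\mathbf R^d)$ as $\eta\to0$. Here $\tilde\theta$ is the unique solution of

$$\tilde\theta(t)=\int_0^t\frac{\partial h}{\partial\theta}(\bar\theta(s))\,\tilde\theta(s)\,ds+\int_0^tR^{1/2}(\bar\theta(s))\,dW(s), \tag{5}$$

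and $W$ is a standard $d$-dimensional Brownian motion.

Proof: Fix $r$. By Theorem(3.4), $\theta^\eta$ tends in probability to the deterministic path $\bar\theta$. With Lemma(4.1) this gives $(\theta^\eta,V^\eta)\Rightarrow(\bar\theta,V)$ in $\mathcal K\times\mathcal C$. Parts ii) and iii) of Lemma(3.2) then yield

$$\Theta^\eta\Rightarrow\Psi(\bar\theta,V)\qquad\text{on }[0,r].$$

To identify the limit, note that $A_{\bar\theta}=\frac{\partial h}{\partial\theta}(\bar\theta)$. So (5) is equation (2) with $x=\bar\theta$ and $y=\int R^{1/2}(\bar\theta)\,dW$. In particular it has a unique solution, which by (3) is a continuous function of $y$. The process $\Psi(\bar\theta,V)$ is the same function of $\int G(\bar\theta)\,dV$.

The latter integral is a limit of Riemann sums with deterministic coefficients, so it is a Wiener integral. Both forcing terms are therefore continuous centered Gaussian processes. Their covariance at times $s,t$ is the same, namely

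$$\int_0^{\min(s,t)}G(\bar\theta(a))\,\Gamma\,G(\bar\theta(a))^\top da=\int_0^{\min(s,t)}R(\bar\theta(a))\,da .$$

Hence $\Psi(\bar\theta,V)$ has the law of $\tilde\theta$ on $[0,r]$.

Finally, in the metric $\sum_{j\ge1}2^{-j}\min(1,\|x-y\|_j)$, stopping a path at an integer time $r$ moves it by at most $2^{-r}$. Testing on bounded Lipschitz functions, we see that convergence on every $[0,r]$ implies convergence on $[0,\infty)$. ●

Both theorems extend to a bounded random $\theta_0$ that is independent of the draws, with $W$ independent of $\theta_0$. Choose $D$ using a bound for $\|\theta_0\|$, condition on $\theta_0$, and apply dominated convergence.

## 5 REMARKS ON LOCAL MINIMA

Finnoff uses these theorems to explain why training on single examples may avoid shallow local minima. The proof above adds three observations.

- His second order expansion has a version on the original probability space:
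$$\theta^\eta=\bar\theta+\sqrt\eta\,\big(\Psi(\bar\theta,V^\eta)+\varepsilon^\eta\big),$$
where $\Psi(\bar\theta,V^\eta)\Rightarrow\tilde\theta$ on $[0,r]$ and $\|\varepsilon^\eta\|_r\to0$ in probability. Indeed, the continuous map $(x,v)\mapsto\Psi(x,v)-\Psi(\bar\theta,v)$ vanishes at $(\bar\theta,V)$, and Lemma(3.2)iii) covers the rest of $\varepsilon^\eta$.

- The diffusion term depends on how the examples are drawn. Suppose instead that they are presented in complete passes, each in an arbitrary order. Then $S_n$ vanishes at multiples of $T$, so $\|S_n\|\le T$. Since (4) holds for every sequence of examples, $\|\theta^\eta-\bar\theta\|_r\le C(T+1)\eta$, and there is no term of order $\sqrt\eta$.

- The theorems concern bounded time intervals. If $\bar\theta$ stays in an open basin up to time $r$, Theorem(3.4) shows that $\theta^\eta$ leaves it by that time with probability $O(\eta)$. Escape over longer times or at larger learning rates is a separate question, about which we make no claim.
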